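# ON THE ACCURACY OF MINIMIZATION BY STOCHASTIC QUASI-GRADIENTS WITH UNKNOWN GAIN

Claude

*Autonomous unpublished manuscript*

In Ermol'ev's paper [1], the mean of a stochastic quasi-gradient is a generalized gradient multiplied by a nonnegative factor, plus a bias. The factor, which we call the gain, may depend on the history of the process. That paper proves convergence and ends by suggesting that steps controlled by the trajectory should be faster than steps programmed in advance.

Here we consider a convex Lipschitz function on a bounded convex set, and quasi-gradients with bounded second moment. The gains lie in $[0,1]$ and are not observed. Only a lower bound on their sum and an upper bound on the total bias are known. We determine, up to a factor $\ln^6T$, the best worst-case accuracy attainable with $T$ observations.

In this setting the suggestion of [1] is correct, and the advantage is a power of $T$. For example, suppose that there is no bias and that the total gain is at least $\alpha T$, with $0<\alpha\le1/3$ fixed. Then programmed steps cannot guarantee an error below the order $T^{-1/4}$, however the observations are processed afterwards. A method with feedback attains $T^{-1/2}\ln^6T$ in every dimension.

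## FUNDAMENTAL DEFINITIONS

Let $\mathfrak D\subset R^n$ be a nonempty closed convex set of diameter at most 1, and let $\pi$ be the projection onto it. Let $F$ be convex on $\mathfrak D$ with Lipschitz constant 1. Let $x^*$ be a minimum point, and put $f=F-F(x^*)$. A generalized gradient at $x$ is a vector $g$ such that $F(y)-F(x)\ge(g,y-x)$ for all $y\in\mathfrak D$.

A *method* chooses observation points $x^0,\dots,x^{T-1}\in\mathfrak D$, receives a vector $\xi^s$ at each $x^s$, and then names a point $\hat x\in\mathfrak D$. Each choice may depend on the preceding observations and on a random seed. Let $\mathfrak B_s$ be increasing σ-algebras containing the seed and $\xi^0,\dots,\xi^{s-1}$. Following [1], we assume

$$\mathbf M(\xi^s\mid\mathfrak B_s)=c_sg^s+m^s,\qquad \mathbf M(\|\xi^s\|^2\mid\mathfrak B_s)\le1, \tag{1}$$

where $\mathbf M$ denotes expectation and $g^s$ is a generalized gradient at $x^s$. The quantities $c_s,g^s,m^s$ are $\mathfrak B_s$-measurable and hidden from the method. With probability 1,

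$$0\le c_s\le1,\qquad \sum_{s<T}\|m^s\|\le R, \tag{2}$$

$$\sum_{s<T}c_s\ge C. \tag{3}$$

The integers $T\ge2$ and $1\le C\le T$, and the number $R\ge0$, are known. The *error* of a method is the supremum of $\mathbf Mf(\hat x)$ over all such $F$ and all sources of observations satisfying (1)–(3). The letters $K$ and $\kappa$ denote positive absolute constants, whose values may change from line to line.

Consider first the process $x^{s+1}=\pi(x^s-\rho\xi^s)$. Expanding $\|x^{s+1}-x^*\|^2$ and summing gives the familiar estimate

$$\mathbf M\sum_{s<T}c_sf(x^s)\le\frac1{2\rho}+\frac{\rho T}2+R. \tag{4}$$

For $c_s\equiv1$ and $R=0$, averaging the points yields the optimal order $T^{-1/2}$ [2, 3]. In that case programmed steps lose only a factor $\sqrt{\ln T}$, even if the last point must be used and $T$ is unknown [4]. If the gains were known, averaging with weights $c_s$ would give error at most $(\sqrt T+R)/C$. Known individual lower bounds for the gains, as assumed in [1], can be used in the same way.

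Under (3) alone, inequality (4) shows that a good point has been visited but does not say which one. Work on additive corruption of gradients, such as [5, 6], does not settle this: if the missing signal is counted as corruption, its total can be $T-C$. The paper [7] studies regret when gradients are missing at random. In our problem the gains may be chosen against the method, and an observation with zero gain may look exactly like an observation at a minimum point.

Put

$$\Phi=\min\left\{1,\ \ \Big(\frac T{C^2}\Big)^{1/3}+\Big(\frac RC\Big)^{1/2},\ \ \frac{T(\sqrt C+R)}{C^2}\right\}. \tag{5}$$

**THEOREM 1.** *Under conditions (1)–(3):*

*a) for every $n$ and $\mathfrak D$ there is a deterministic method, depending on $T,C,R$, with error at most $K\Phi\ln^6T$;*

*b) for $\mathfrak D=[0,1]$, every method, randomized or not, has error at least $\kappa\Phi$.*

For $R=0$ and $C\ge\sqrt T$, the optimal order is thus $(T/C^2)^{1/3}$ when $C\le T^{4/5}$ and $T/C^{3/2}$ when $C\ge T^{4/5}$, apart from logarithms. Part a) will follow from Theorems 2 and 3. Part b) is proved after them, and programmed steps are treated in Theorem 4.

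Both methods use the quasi-Féjer property with respect to the level sets of $F$. Let $A\subset\mathfrak D$ be nonempty, closed and convex, with projection $\pi_A$. For $a>0$ put $v(x)=(\operatorname{dist}^2(x,A)+a^2)^{1/2}$. We have $v(\pi(x-w))^2\le\|x-\pi_Ax-w\|^2+a^2$. By concavity of the square root,

$$v(\pi(x-w))\le v(x)-\frac{(w,x-\pi_Ax)}{v(x)}+\frac{\|w\|^2}{2a}. \tag{6}$$

Let $L=\ln(4T^2)$. A *run* of radius $d$ and tolerance $b$, where $0<b\le\min(1,d/8)$, is a series of consecutive iterations

$$x^{s+1}=\pi(x^s-\rho_s\gamma_s\xi^s),\qquad \gamma_s=\min\Big\{1,\frac a{\rho_s\|\xi^s\|}\Big\},\qquad a=\frac b{6L}, \tag{7}$$

whose step lengths satisfy

$$36L\sum\rho_s^2\le b^2,\qquad 6R\rho_s\le b. \tag{8}$$

The sum is over the run. The numbers $d,b$ are fixed when the run starts, and $\rho_s>0$ is determined before $\xi^s$ is observed. The normalizing factor truncates long steps; truncation is a known way to obtain exponential estimates from second moments (see [8]).

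A run ends *successfully* as soon as its distance from its starting point is at least $d$. It may also be cut off after a prescribed number of iterations. Its *end point* is the point produced by its last step.

**LEMMA 1.** *Suppose that the iterations are divided into runs, and that (1), (2) hold. Fix $j<T$, and let the set $A$ be $\mathfrak B_j$-measurable. With probability at least $1-e^{-L}$, for all $k\ge j$ up to the end of the run containing iteration $j$,*

$$\operatorname{dist}(x^k,A)+\sum_{s=j}^{k-1}\rho_sc_s\frac{F(x^s)-F(\pi_Ax^s)}{v(x^s)}\le\operatorname{dist}(x^j,A)+b. \tag{9}$$

To prove this, denote the terms of the sum by $\Delta_s$. Put $w^s=\rho_s\gamma_s\xi^s$ and

$$X_s=-\frac{(w^s,x^s-\pi_Ax^s)}{v(x^s)}+\frac{\|w^s\|^2}{2a}.$$

Then $|X_s|\le\frac32\min(a,\rho_s\|\xi^s\|)$. Also,

$$\|\rho_s\xi^s-w^s\|=(\rho_s\|\xi^s\|-a)_+\le\frac{\rho_s^2\|\xi^s\|^2}{4a}.$$

Hence (1) and the definition of a generalized gradient give

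$$\mathbf M(X_s\mid\mathfrak B_s)\le-\Delta_s+\rho_s\|m^s\|+\frac{3\rho_s^2}{4a},\qquad \mathbf M(X_s^2\mid\mathfrak B_s)\le\frac94\rho_s^2.$$

Since $e^t\le1+t+t^2$ for $|t|\le3/2$, the sequence

$$\exp\sum_{s=j}^{k-1}\Big(\frac{X_s+\Delta_s-\rho_s\|m^s\|}a-\frac{3\rho_s^2}{a^2}\Big),$$

stopped at the end of the run, is a nonnegative supermartingale starting at 1. By the maximal inequality, it stays below $e^L$ with probability at least $1-e^{-L}$.

By (2) and (8), $\sum\rho_s\|m^s\|\le aL$ and $3\sum\rho_s^2\le3a^2L$. On the event just described, therefore, $\sum_{s=j}^{k-1}(X_s+\Delta_s)\le5aL$ for all $k$. By (6),

$$v(x^k)+\sum_{s=j}^{k-1}\Delta_s\le v(x^j)+5aL\le\operatorname{dist}(x^j,A)+6aL,$$

which proves (9). ∎

Write

$$f_t(x)=\min\{f(z):z\in\mathfrak D,\ \|z-x\|\le t\}.$$

This quantity is nonincreasing in $t$, and $f(x)-t\le f_t(x)\le f(x)$.

**COROLLARY.** *Under the assumptions of Lemma 1, fix $\eta\ge0$ and put $S=\{x\in\mathfrak D:f(x)\le\eta\}$. Outside an event of probability at most $1/T$, every run, with starting point $y$ and end point $y'$, has the following properties:*

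*a) $f_b(y')\le f(x^s)$ for each observation point $x^s$ of the run;*

*b) if the run is successful, then $f_b(y')\le f_{d/4}(y)$;*

*c) $\sum\rho_sc_sf(x^s)\le3d$, the sum being over the run;*

*d) $\operatorname{dist}(y',S)\le\operatorname{dist}(y,S)+b$.*

Indeed, when $A$ is a level set $\{F\le\text{const}\}$, all terms of the sum in (9) are nonnegative. Taking $A=\{F\le F(x^j)\}$ gives a). Taking $A=S$ at the start of the run gives d).

For b), take $A=\{z\}$, where $z$ is the point of least norm at which $f_{d/4}(y)$ is attained. If $f(x^s)\ge f(z)$ at all observation points of the run, then (9) gives $\|y'-z\|\le d/4+b$. Thus $\|y'-y\|\le d/2+b<d$, and the run is not successful. A successful run therefore has an observation point with $f(x^s)<f(z)$, and a) applies.

For c), take $A=\{x^*\}$. Since $v\le2$ and $\|y'-y\|\le d+b$, the sum is at most $2(d+2b)\le3d$.

We have used Lemma 1 at most four times for each $j$, and $4Te^{-L}=1/T$. ∎

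Property b) contains no gains. It lets the method infer descent from something it can observe, namely the distance travelled.

## CONTROL OF THE STEP LENGTH BY THE DISTANCE TRAVELLED

Step rules that depend on the trajectory go back to Kesten [9], and the distance travelled is used for a different purpose in [10]. Our rule decreases the step harmonically and restores its initial value whenever the point has moved a fixed distance. Put

$$d=\Big(\frac{TL}{C^2}\Big)^{1/3}+\Big(\frac RC\Big)^{1/2},\qquad b=\frac d8,\qquad N=\lceil dT\rceil,\qquad \rho=\frac b{9(\sqrt{NL}+R)}.$$

We may suppose that $d\le1$, since otherwise every point satisfies $f\le d$. Starting anywhere in $\mathfrak D$, perform runs of radius $d$ and tolerance $b$, each from the end point of the preceding one, with

$$\rho_s=\rho\,\frac N{N+k_s}. \tag{10}$$

Here $k_s$ is the number of iterations already made in the current run. A run is cut off only when all $T$ observations have been used. Condition (8) holds because $\sum_{k\ge0}N^2/(N+k)^2\le2N$.

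**THEOREM 2.** *Under conditions (1)–(3), the last point of the process (7), (10) satisfies, with probability at least $1-1/T$,*

$$f(x^T)\le K\left[\Big(\frac{T\ln T}{C^2}\Big)^{1/3}+\Big(\frac RC\Big)^{1/2}\right].$$

We argue on the event of the Corollary. Let $y^0,\dots,y^p$ be the starting points of the runs and $N_0,\dots,N_p$ their lengths. Put $\varphi_k=f_{d/8}(y^k)$.

Take a point at which $\varphi_k$ is attained and move it the fraction $d/8$ of the way to $x^*$. The new point lies within $d/4$ of $y^k$. By b) and convexity,

$$\varphi_{k+1}\le f_{d/4}(y^k)\le(1-d/8)\varphi_k,\qquad k<p. \tag{11}$$

This is the usual contraction for repeated minimization over balls (see [11]).

Suppose that $\varphi_p\ge2d$. Then at the observation points of run $k$,

$$f(x^s)\ge\varphi_k-d\ge\frac{\varphi_k}2,\qquad \rho_s\ge\frac{\rho}{1+N_k/N}.$$

By c), the sum of the gains in that run is at most $6d(1+N_k/N)/(\rho\varphi_k)$. By (11), $1/\varphi_k\le(1-d/8)^{p-k}/\varphi_p$. Summing over the runs gives

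$$C\le\frac{6d}{\rho\varphi_p}\Big(\frac8d+\frac TN\Big)\le\frac{54}{\rho\varphi_p}.$$

The definition of $d$ gives $dT\ge1$, $TL\le d^3C^2$ and $R\le d^2C$. Hence $N\le2dT$ and $\sqrt{NL}+R\le3d^2C$, so that $1/(\rho C)\le216d$.

Thus $\varphi_p\le Kd$, and this is also true when $\varphi_p<2d$. Finally, $\|x^T-y^p\|\le d+b$, so $f(x^T)\le\varphi_p+2d$. ∎

**Note 1.** This proof does not use the upper bound $c_s\le1$. If $\|\xi^s\|\le1$ and $N\ge L$, then $\gamma_s\equiv1$, and the process is the ordinary projected quasi-gradient method with steps (10).

## A METHOD WITH RETURNS

When $C$ is large, long moves can be attempted and abandoned if they fail. A failure is ambiguous: the gains may have vanished, or the attempt may have reached a minimum point. The method must therefore keep the number of observations in unresolved failures below $C$. Accepting or rejecting a move and varying its radius are familiar from trust-region methods [12]. Here we also need a rule saying when a radius that has failed may be tried again.

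Put

$$J=\lceil\log_2T\rceil+2,\qquad \Lambda=\lceil48\ln T\rceil,\qquad N=\Big\lfloor\frac C{2J^2}\Big\rfloor,\qquad V=\sqrt{NL}+R.$$

If $N=0$, name any point of $\mathfrak D$. Otherwise, for $i=1,\dots,J$, a *run of level $i$* has radius $d_i=2^{2-i}$, tolerance $b_i=d_i/\Lambda$ and constant step length $b_i/(9V)$. It fails if it has not succeeded after $N$ iterations. Condition (8) holds, and $d_J\le1/T$.

The method stores a *base point* $y$, initially arbitrary. A *trial of level $i$* starts at $y$ and performs runs of levels $i,i+1,\dots,J$, each from the end point of the preceding one. The trial is abandoned as a failure as soon as one of its runs fails. It succeeds if all of them succeed.

The method also stores counters $q_1,\dots,q_J$, initially zero, and repeats the following operations.

1. Make a trial at the smallest level $i$ with $q_i=0$.
2. If it succeeds, take its end point as the base point, and replace every $q_j$ by $(q_j-d_i)_+$.
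3. If it fails, keep the base point and, provided $i<J$, set $q_i=\Lambda d_i$.

The counter $q_J$ is always zero, so operation 1 is always possible. When the observations are exhausted, $\hat x$ is the current base point.

**THEOREM 3.** *Under conditions (1)–(3), with probability at least $1-1/T$,*

$$f(\hat x)\le K\,\frac{T(\sqrt C+R)}{C^2}\,\ln^6T. \tag{12}$$

If $N=0$, then $C<2J^2$, and the right side exceeds 1 for a suitable $K$. Let $N\ge1$. We argue on the event of the Corollary, with

$$\eta=\frac{217\,\Lambda^2J^2\,TV}{NC},\qquad S=\{f\le\eta\},\qquad \varphi(y)=f_{d_J/8}(y).$$

*Successful trials.* Suppose that a successful trial of level $i$ leads from $y$ to $y'$. Since $b_j\le d_j/8=d_{j+1}/4$, properties a) and b) can be chained through its runs. They give

$$\varphi(y')\le f_{d_i/4}(y)\le\varphi(y),\qquad \varphi(y')\le f(x^s) \tag{13}$$

for every observation point $x^s$ of the trial. Property d) gives

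$$\operatorname{dist}(y',S)\le\operatorname{dist}(y,S)+2d_i/\Lambda. \tag{14}$$

*The number of runs.* A failed trial uses at least $N$ observations, so there are at most $T/N$ failures.

Consider an unbroken series of successful trials. During it no counter increases. Level 1 cannot succeed, because $d_1=2$ exceeds the diameter. A trial of level $i\ge2$ requires $0<q_{i-1}\le2\Lambda d_i$, and its success lowers $q_{i-1}$ by $d_i$ or to zero. The series therefore contains at most $2\Lambda$ trials of each level $i\ge2$.

Each series, possibly empty, is followed by at most one failed or unfinished trial. Hence there are at most $(T/N+1)\,2\Lambda J$ trials and at most $4\Lambda J^2T/N$ runs. By c), each run contributes at most $27\Lambda V$ to $\sum c_sf(x^s)$. Thus

$$\sum_{s<T}c_sf(x^s)\le\frac{108\,\Lambda^2J^2TV}N<\frac{\eta C}2. \tag{15}$$

*Failed trials.* We claim that $\varphi(\hat x)\le\eta+1/T$. Suppose the contrary. By (13), every base point then satisfies

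$$\varphi(y)>\eta+1/T. \tag{16}$$

Again by (13), no successful trial has an observation point in $S$. Neither does a failed trial of level $J$, since its observation points lie within $1/T$ of its base point.

Now consider a failed trial of level $i<J$ whose counter later returns to zero. Suppose that it has an observation point in $S$. All its points lie within $\sum_{j\ge i}(d_j+b_j)\le3d_i$ of its base point, so this base point is within $3d_i$ of $S$.

Let $\ell_1,\dots,\ell_p$ be the initial radii of the subsequent successful trials, up to the one that returns $q_i$ to zero. Then

$$\ell_1+\dots+\ell_{p-1}<\Lambda d_i\le\ell_1+\dots+\ell_p.$$

By (14), each of these trials starts within $5d_i$ of $S$.

Take one of them, leading from $y$ to $y'$ with initial radius $\ell$. Let $z$ be a point at which $\varphi(y)$ is attained, and let $z'=\pi_Sy$. Then $\|z'-z\|\le6d_i$. For $\theta=\min\{1,\ell/(48d_i)\}$, the point $z+\theta(z'-z)$ lies within $d_J/8+\ell/8\le\ell/4$ of $y$. By (13) and convexity,

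$$\varphi(y')-\eta\le(1-\theta)(\varphi(y)-\eta)\le e^{-\ell/(48d_i)}(\varphi(y)-\eta).$$

Since $\varphi\le1$, after all $p$ trials we have $\varphi-\eta\le e^{-\Lambda/48}\le1/T$. This contradicts (16). So the failed trial under consideration has no observation point in $S$.

Observation points in $S$ can therefore belong only to the unfinished trial, or to failed trials whose counters have not returned to zero. There is at most one of the latter for each $i<J$, since a level is not tried while its counter is positive. These trials together contain at most $J^2N\le C/2$ observations.

As $c_s\le1$, condition (3) shows that the gains at points outside $S$ sum to at least $C/2$. This contradicts (15) and proves the claim.

It follows that $f(\hat x)\le\eta+2/T$. Since $N\ge C/(4J^2)$, we have $V/N\le2J\sqrt{L/C}+4J^2R/C$, and (12) follows. ∎

We always have $f\le1$ and $\Phi\ge T^{-1/2}$, so an event of probability $1/T$ contributes at most $\Phi$ to the error. Choosing the method with the smaller of the bounds in Theorems 2 and 3 proves part a) of Theorem 1.

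## A LOWER BOUND FOR ALL METHODS

Let $\mathfrak D=[0,1]$, and fix a method with error $\varepsilon$. We first observe that every source satisfying only (1) and (2) obeys

$$\mathbf M\Big[f(\hat x)\,\mathbf 1\Big\{\sum c_s\ge C\Big\}\Big]\le\varepsilon. \tag{17}$$

To see this, change the source at the first $s$, if any, for which $c_0+\dots+c_s+(T-1-s)<C$. From that observation on, let it return an exact generalized gradient of modulus at most 1, with gain 1. The changed source satisfies (3), and nothing is changed on the event in (17).

**LEMMA 2.** *Let the method receive observations $\pm1$ with conditional means $\mu_s$. Let $c_s\in[0,1]$, and let $g^s$ be generalized gradients of $F$ at $x^s$. Suppose that $\mu_s,c_s,g^s$ are functions of the seed and the preceding observations, and that $|\mu_s|,|c_sg^s|\le1/2$.*

*Suppose further that on every path $\mu_s$ differs from $c_sg^s$ for at most $H$ values of $s$, each time by at most $\mu$, where*

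$$\mu\le\max\Big\{\frac RH,\ \frac1{20\sqrt H}\Big\}.$$

*Then for every $t>0$ the event $\{f(\hat x)\ge t,\ \sum c_s\ge C\}$ has probability at most $\varepsilon/t+1/20$.*

If $\mu H\le R$, the differences form an admissible bias, and (17) applies directly.

Otherwise, apply (17) to the unbiased source of signs with means $c_sg^s$. For signs with means $u,u'\in[-1/2,1/2]$, the Kullback–Leibler divergence is at most $\frac43(u-u')^2$. By the chain rule, the divergence between the two laws of the entire experiment is at most $\frac43H\mu^2$. Pinsker's inequality [13] bounds total variation by the square root of half the divergence. The probabilities of any event therefore differ by at most $\mu\sqrt H\le1/20$. ∎

We now prove part b) of Theorem 1. Suppose first that $C\le T/2$. For use in Note 2, let $1\le C'\le T$ be an integer, and let $\varepsilon'$ be the error of the same method when $C$ is replaced by $C'$ in (3). For a positive integer $p$ put

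$$r=\frac1{4p},\qquad H_0=\lceil80rT\rceil,\qquad H=3C+H_0,$$

$$\mu=\min\Big\{\frac{C'}{2T},\ \max\Big(\frac RH,\frac1{20\sqrt H}\Big)\Big\},\qquad \lambda=\frac{\mu T}{C'}.$$

We shall show that

$$\varepsilon\ge\frac r{40}\quad\text{or}\quad\varepsilon'\ge\frac\lambda{30},\qquad\text{where}\quad \lambda\ge\min\Big\{\frac12,\frac{T(\sqrt H+R)}{21HC'}\Big\}. \tag{18}$$

The estimate for $\lambda$ follows directly from its definition.

*A linear function forces the method across a short interval.* Let $\mathbf P$ be the law under which the observations are independent signs, with mean zero for $s<2C$ and mean $-\mu$ afterwards. Let $E$ be the event that at least $C$ of the first $2C$ observation points lie in $[0,1/2]$. Reflecting the method if necessary, we may assume that $\mathbf P(E)\ge1/2$.

Divide $[1/2,3/4]$ into $p$ intervals of length $r$. For one of them, $(y,y+r)$, the expected number of observation points in it is at most $4rT$. That number is less than $H_0$ with probability at least $19/20$.

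Apply Lemma 2, with $C'$ in place of $C$, to the function $\lambda(1-x)$ and the gains $C'/T$. It gives $\mathbf P(\hat x<3/4)\le4\varepsilon'/\lambda+1/20$.

Let $G$ be the event that $E$ occurs, fewer than $H_0$ observation points lie in $(y,y+r)$, and $\hat x\ge3/4$. Then

$$\mathbf P(G)\ge\frac25-\frac{4\varepsilon'}\lambda. \tag{19}$$

*After the crossing, two functions explain the observations.* Let $\tau$ be the first $s\in[2C,T]$ such that $x^0,\dots,x^{s-1}$ include at least $C$ points of $[y+r,1]$ or at least $H_0$ points of $(y,y+r)$. Put $\tau=T$ if there is no such $s$.

Define a second experiment, with law $\mathbf Q$, by keeping the seed and the observations with $s<\tau$, and using independent fair signs afterwards. Consider two functions, with the following gains.

- For $F_1(x)=(x-y)_+-\mu x$, take $c_s=1$ and $g^s=-\mu$ if $s<\tau$ and $x^s\le y$. Otherwise take $c_s=0$.
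- For $F_2(x)=(y+r-x)_+$, take $c_s=1$ and $g^s=0$ if $x^s\ge y+r$. Take $c_s=\mu$ and $g^s=-1$ if $s<\tau$ and $x^s<y+r$. Otherwise take $c_s=0$.

In either case, $c_sg^s$ can differ from the mean under $\mathbf Q$ only if $s<2C$, or if $2C\le s<\tau$ and $x^s>y$. There are at most $H$ such $s$, and each difference is at most $\mu$. Thus Lemma 2 applies to both functions.

Suppose that $G$ occurs in the first experiment. Then $E$ ensures that the total gain for $F_1$ in the second is at least $C$. There are two cases.

If the first experiment has fewer than $C$ observation points in $[y+r,1]$, then $\tau=T$ and the experiments coincide. Their output satisfies $\hat x\ge y+r$, so $F_1(\hat x)-\min F_1\ge r/2$.

Otherwise, $C$ such points occur before $\tau$, and the total gain for $F_2$ is also at least $C$. An output $\hat x\ge y+r/2$ then misses the minimum of $F_1$ by at least $r/4$. Any other output misses the minimum of $F_2$ by at least $r/2$.

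Lemma 2 now gives

$$\mathbf P(G)\le\Big(\frac{4\varepsilon}r+\frac1{20}\Big)+\Big(\frac{2\varepsilon}r+\frac1{20}\Big).$$

Together with (19), this yields $6\varepsilon/r+4\varepsilon'/\lambda\ge3/10$, which proves (18).

*Choice of the interval length.* Take $C'=C$ and $p=\lceil1/\Phi\rceil$. Then $\Phi/8\le r\le\Phi/4$ and $H\le24\max(C,\Phi T)$.

Let $h(t)=T(\sqrt t+R)/(tC)$. By (5), $h(C)\ge\Phi$. Also $\Phi\le2\max\{(T/C^2)^{1/3},(R/C)^{1/2}\}$, whence

$$h(\Phi T)=\frac{\sqrt T}{C\sqrt\Phi}+\frac R{C\Phi}\ge\frac\Phi4.$$

Since $h(t)$ decreases and $th(t)$ increases, $h(H)\ge\Phi/96$. Either alternative in (18) now gives $\varepsilon\ge\kappa\Phi$.

It remains to consider $C>T/2$, where the classical two-point argument suffices. Give the method fair signs. Apply Lemma 2 to $\mu x$ and to $\mu(1-x)$, with gains 1, $H=T$ and

$$\mu=\min\Big\{\frac12,\ \max\Big(\frac RT,\frac1{20\sqrt T}\Big)\Big\}.$$

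Every output misses one of the two minima by at least $\mu/2$. Hence $1\le4\varepsilon/\mu+1/10$. Since now $\Phi\le\min\{1,4(\sqrt T+R)/T\}$, we again obtain $\varepsilon\ge\kappa\Phi$. Theorem 1 is proved. ∎

**Note 2.** Knowledge of $C$ cannot be dispensed with. Let $R=0$, and suppose that a method is optimal up to powers of $\ln T$ for $C=\lceil T^{4/5}\rceil$. Apply (18) with $C'=T$, choosing $r>40\varepsilon$ of order $T^{-1/5}$ up to such powers. Then $H$ has order $T^{4/5}$, and $\varepsilon'$ is at least of order $T^{-2/5}$, again up to powers of $\ln T$. Thus this method is not optimal for ordinary unbiased stochastic gradients.

## PROGRAMMED CONTROL OF THE STEP LENGTH

Call a method *programmed* if

$$x^{s+1}=\pi\big(x^s-\rho_s(\|\xi^s\|)\,\xi^s\big),$$

where $x^0$ and the nonnegative functions $\rho_s(\cdot)$ are fixed in advance. They may depend on $T,C,R$. This definition permits normalization and truncation of each observation. The output may be any function of all the observations, so every kind of averaging is also permitted. Put

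$$W=\sqrt T+R,\qquad \Psi=\min\{1,\sqrt{W/C}\}.$$

**THEOREM 4.** *Under conditions (1)–(3), the constant step $\rho=(WC)^{-1/2}$ with output $x^T$ has error at most $4\Psi$. If $C\le T/3$ and $\mathfrak D=[0,1]$, then every programmed method has error at least $\kappa\Psi$, even when the gains are restricted to 0 and 1.*

For the upper bound we may assume that $W\le C$. Apply (6) at iteration $s$ with $a=\rho\sqrt T$ and

$$A_s=\{x\in\mathfrak D:F(x)\le\min_{j\le s}F(x^j)\}.$$

We have $(g^s,x^s-\pi_{A_s}x^s)\ge0$. Moreover, either $A_{s+1}=A_s$ or $x^{s+1}\in A_{s+1}$, so changing the set does not increase the distance. Consequently,

$$\mathbf M\operatorname{dist}(x^T,A_T)\le a+\rho R+\frac{\rho^2T}{2a}\le\frac32\rho W.$$

Now $f(x^T)\le\min_sf(x^s)+\operatorname{dist}(x^T,A_T)$. Using (3), (4) and $T\le W^2\le WC$, we obtain

$$\mathbf Mf(x^T)\le\frac1{2\rho C}+\frac{\rho T}{2C}+\frac RC+\frac32\rho W\le4\sqrt{W/C}.$$

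For the lower bound we use only the observations $0,\pm1$, and write $\rho_s$ for $\rho_s(1)$. By symmetry we may assume that $x^0\le1/2$. We may also assume that $R\le C$, since reducing a larger $R$ to $C$ does not change $\Psi$.

Let $I=\{C,\dots,T-C-1\}$, so that $|I|\ge T/3\ge C$. Let $\bar\rho$ be the mean of $\rho_s$ over $I$. All observations outside $I$ will be zero.

*Large steps.* Put $\delta=\min\{1/2,\bar\rho W/7\}$. If $R\le\sqrt T$, return independent fair signs during $I$. If $R>\sqrt T$, return $-1$ at the $\lfloor R\rfloor$ indices of $I$ with the largest steps, and zero at the others. In both cases, return only zeros once $x^s\ge x^0+\delta$.

This level is reached by time $T-C$ with probability at least $3/32$. In the second case it is reached surely, since the selected steps sum to at least $\bar\rho W/4$.

In the first case, let $Z$ be the sum of the $\rho_s$, $s\in I$, with independent fair signs. Then $\mathbf MZ^2\ge T\bar\rho^2/3$ and $\mathbf MZ^4\le3(\mathbf MZ^2)^2$. The Paley–Zygmund inequality and symmetry show that, with probability at least $3/32$,

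$$Z\ge\tfrac12(\mathbf MZ^2)^{1/2}\ge\delta.$$

Before the level is reached, projection can only increase the iterate, so the assertion follows.

These observations satisfy (1), (2) for the function $(x-x^0)_+$, with gain 1 for $s<C$ and zero afterwards. They also do so for $(x^0+\delta-x)_+$, with gain 1 exactly when $x^s\ge x^0+\delta$. When the level is reached, both total gains are at least $C$. The two functions have minimum zero, and their sum is at least $\delta$. By (17),

$$\varepsilon\ge3\delta/64. \tag{20}$$

*Small steps.* Put $\lambda=\min\{1,1/(8C\bar\rho)\}$. Select the $C$ indices of $I$ with the smallest steps. At these indices, provided $x^s\le3/4$, assign gain 1 and return $-1$ with probability $\lambda$, and zero otherwise. All other observations and gains are zero.

The expected displacement is at most $\lambda C\bar\rho\le1/8$. So with probability at least $1/2$ the trajectory stays in $[0,3/4]$, and the total gain is $C$. The source satisfies (1), (2) both for $\lambda(1-x)$ and for $\lambda|x-3/4|$. These functions have minimum zero, and their sum is at least $\lambda/4$. By (17),

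$$\varepsilon\ge\lambda/16. \tag{21}$$

If $\bar\rho\ge(WC)^{-1/2}$, then $\delta\ge\Psi/7$ and we use (20). Otherwise $\lambda\ge\Psi/8$ and we use (21). Only the gains 0 and 1 have occurred, including in the derivation of (17). ∎

## EXAMPLES

**1. Observations That Fail Without Warning.** Let $C=\alpha T$ and $R=0$. Suppose that at least $C$ observations are unbiased stochastic generalized gradients, and that the rest are centered noise, all with conditional second moment at most 1. An opponent who knows the history and the current point decides which are which.

By Theorem 3, the error can be made at most $K\alpha^{-3/2}T^{-1/2}\ln^6T$. For each fixed $\alpha>0$ this is the classical order, apart from the logarithm, even if the informative observations are a small minority. For $\alpha\le1/3$, Theorem 4 shows that the best programmed method has worst-case error of order $\min\{1,\alpha^{-1/2}T^{-1/4}\}$.

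**2. A Vanishing Mean Gain.** Let $R=0$ and $C=\lceil T^\beta\rceil$, with $1/2<\beta<1$. Up to logarithmic factors, the optimal worst-case error is $T^{-\nu}$, with $\nu$ as follows.

| Class of methods | $\beta\le4/5$ | $\beta\ge4/5$ |
|---|---|---|
| Programmed methods | $(2\beta-1)/4$ | $(2\beta-1)/4$ |
| All methods | $(2\beta-1)/3$ | $(3\beta-2)/2$ |

The step rule (10) guarantees the exponent $(2\beta-1)/3$ throughout. It therefore improves on every programmed method for each such $\beta$. For $\beta\le4/5$ its exponent is optimal among all methods.

**3. A Rate with Probability 1.** Let the observations continue indefinitely and satisfy (1), with $m^s=0$ and $0\le c_s\le1$. Suppose that, for a known $\alpha\in(0,1)$,

$$\liminf_{t\to\infty}\frac1t\sum_{s<t}c_s>\alpha$$

with probability 1. Put $t_k=\lceil2/\alpha\rceil^k$. On the stage $t_{k-1}\le s<t_k$, apply the method with returns, taking $T=t_k-t_{k-1}$ and $C=\lfloor\alpha t_k/2\rfloor$.

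For all large $k$, the total gain of the stage is at least $\alpha t_k-t_{k-1}\ge C$. The proof of Theorem 3 uses (3) only on the path under consideration, and the exceptional probabilities $1/T$ are summable over the stages. By the Borel–Cantelli lemma, the output $\hat x_t$ of the last stage completed by time $t$ satisfies

$$f(\hat x_t)=O(t^{-1/2}\ln^6t)$$

with probability 1.

## CONCLUSION

For the model (1)–(3), formula (5) gives the optimal worst-case accuracy up to a factor $\ln^6T$. The upper bounds do not depend on the dimension, and the lower bounds already hold on an interval. The advantage of feedback comes from the quasi-Féjer inequality for level sets, which turns an observed displacement into evidence of descent whatever the gains may be.

Two questions are left open. We have not determined the exact logarithmic factors. Also, for $R=0$ and $C$ much larger than $T^{4/5}$, our nearly optimal method returns to earlier points. We do not know whether control of the step length alone can attain the same order in every dimension.

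## LITERATURE CITED

1. Yu. M. Ermol'ev, "On the method of generalized stochastic gradients and quasi-Féjer sequences," Kibernetika, 5, no. 2, 73–84, 1969.
2. A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
3. A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," SIAM J. Optim., 19, no. 4, 2009.
4. G. Kornowski and O. Shamir, "Gradient descent's last iterate is often (slightly) suboptimal," arXiv:2604.13870, 2026.
5. J. Zhang and A. Cutkosky, "Unconstrained robust online convex optimization," arXiv:2506.12781, 2025.
6. M. Gösgens and B. P. G. Van Parys, "Subgradient methods for nonsmooth convex functions with adversarial errors," arXiv:2510.03072, 2025.
7. H. Gokcesu and S. S. Kozat, "Minimax optimal online stochastic learning for sequences of convex functions under sub-gradient observation failures," arXiv:1904.09369, 2019.
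8. A. V. Nazin, A. S. Nemirovsky, A. B. Tsybakov, and A. B. Juditsky, "Algorithms of robust stochastic optimization based on mirror descent method," Automation and Remote Control, 80, no. 9, 2019.
9. H. Kesten, "Accelerated stochastic approximation," Ann. Math. Statist., 29, no. 1, 1958.
10. M. Ivgi, O. Hinder, and Y. Carmon, "DoG is SGD's best friend: a parameter-free dynamic step size schedule," Proc. International Conference on Machine Learning, 2023.
11. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, "Acceleration with a ball optimization oracle," arXiv:2003.08078, 2020.
12. A. R. Conn, N. I. M. Gould, and Ph. L. Toint, Trust-Region Methods, SIAM, 2000.
13. A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
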